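# The Structure of Capacity-Achieving Private Information Retrieval Codes with Optimal Upload Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Sun and Chen gave a capacity-achieving private information retrieval (PIR) code for $N$ servers and $K$ messages with the minimum upload cost. We ask which other codes achieve the capacity at this upload cost, and answer the question for $K\ge3$ in two settings. Every such linear code is a direct sum of shifted copies of their code. At the minimum message size, every such code, linear or not, is a single copy over some abelian group. For longer messages other nonlinear codes exist, but none has an answer longer than $1/(N-1)$ of a message, and the decomposable ones have the answer lengths of a direct sum. As a consequence, among all capacity-achieving codes with the optimal upload cost and a constant total download, the minimum message size for $K\ge3$ is exactly $(N-1)N^{K-1}$ bits. For $N,K\ge3$, the known optimum $N^{K-1}$ for a constant download thus cannot be combined with the optimal upload cost. The restriction $K\ge 3$ cannot be dropped.

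## 1 Introduction

In private information retrieval (PIR) [1], each of $N$ servers holds the same $K$ messages, and a user must obtain one of them while no single server learns which. The largest number of message bits obtainable per downloaded bit is the capacity [2]

$$C=\left(1+\frac1N+\dots+\frac1{N^{K-1}}\right)^{-1}.$$

Tian, Sun and Chen [3] achieved it with messages of $N-1$ bits and an upload cost of $N(K-1)\log N$ bits. They proved these two values optimal among uniformly decomposable and decomposable codes, respectively. Their *$N$-ary-indexed code* is asymmetric: one query receives no answer.

Requiring symmetry changes the picture. If the total download must be constant, the minimum message size is $N^{K-1}$ [4], and the code given there has a very large upload cost. Symmetrizing the $N$-ary-indexed code gives the larger size $(N-1)N^{K-1}$, and it was suggested in [3] that the extra factor is an artifact of that design method. Sun and Jafar [5] later attained the optimal upload cost with answers of equal length, using messages of $(N-1)N^K$ bits. The same factor $N-1$ appears again.

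This leads to the question of this work: *apart from combining copies of the $N$-ary-indexed code, is there any way to achieve the capacity with the optimal upload cost?* We call a code with both properties *extremal*. Our contribution has three parts, all for $K\ge3$.

1. We classify the linear extremal codes: each is a direct sum of shifted $N$-ary-indexed codes. We also classify all extremal codes of minimum message size. Here no algebraic structure is assumed, and an abelian group is forced by optimality.
2. We show that longer messages allow new nonlinear extremal codes, built from tilings of groups. Their answer lengths remain constrained. In every extremal code they are those of a direct sum with nonnegative real multiplicities, and in a decomposable one they are those of an actual direct sum.
3. We determine the cost of symmetry at the optimal upload cost. The size $(N-1)N^{K-1}$ is optimal for a constant total download among all extremal codes. The size $(N-1)N^K$ is optimal for equal answer lengths among decomposable ones.

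The closest earlier results concern the equality conditions in the converse of [2]. These were extracted in [3], and were extended to decomposable codes with colluding servers in [6]. They are entropy conditions on a single retrieval and do not identify the code. The upload bound was proved in [3] and, for nonlinear codes with equal answer lengths, in [5]. We reuse the branching argument of those papers and study its equality case. Related short-message constructions, and an averaging technique that controls the worst-case download, appear in [7].

Section 2 gives the model. Section 3 describes the codes and states the structure theorems, which are proved in Section 4. Section 5 treats symmetric codes, and Section 6 concludes.

## 2 Model and Preliminaries

### 2.1 System Model

We use the model of [3], with $N,K\ge2$. Write $[n]=\{0,\dots,n-1\}$. Logarithms are binary. The messages $W_0,\dots,W_{K-1}$ are independent and uniform on a set $\mathcal W$ of size $M\ge2$. For $w\in\mathcal W^K$, let $w^{k\to z}$ be $w$ with its $k$-th entry replaced by $z$.

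Server $n$ has a finite query set $\mathcal Q_n$. These sets are taken to be disjoint, and unused queries are deleted. The answer to a query $q$ is a function $A_q:\mathcal W^K\to\mathcal Y^{\ell(q)}$, where $\mathcal Y$ is a finite alphabet. We also write $A_q$ for the random variable $A_q(W_0,\dots,W_{K-1})$.

To retrieve $W_k$, the user randomly chooses one query for each server, independently of the messages. A set of $N$ queries chosen with positive probability is a *$k$-set*. There are two requirements.

- **Correctness:** the answers to each $k$-set determine $W_k$.
- **Privacy:** the probability $p(q)$ that $q$ is sent does not depend on $k$.

In particular, every query lies in a $k$-set for every $k$.

### 2.2 Code Classes

A code is *decomposable* [3] if $\mathcal Y$ is an abelian group and $A_q(w)=\sum_k\varphi_{q,k}(w_k)$ for arbitrary functions $\varphi_{q,k}$. It is *additive* if, in addition, $\mathcal W$ is an abelian group and the $\varphi_{q,k}$ are homomorphisms. Linear codes over finite fields are additive.

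Two codes are *equivalent* if they differ only by renaming the queries and applying a bijection to each message and to each answer.

### 2.3 Performance Metrics

The *message size* is $\log M$. The *upload cost* is $\sum_n\log|\mathcal Q_n|$. The *rate* is $\log M$ divided by the expected download $\sum_qp(q)\ell(q)\log|\mathcal Y|$. A code is *extremal* if its rate is $C$ and its upload cost is at most $N(K-1)\log N$. Throughout,

$$\mu=M^{1/(N-1)}.$$

## 3 The Extremal Codes

### 3.1 A Motivating Example with $K=2$

Let $N\ge3$, $W_0=(a_0,\dots,a_{N-1})$ and $W_1=(b_0,\dots,b_{N-1})$, with binary symbols. The query $(i,j)\in[N]^2$ belongs to server $i+j \bmod N$, and

$$A_{ij}=a_i+b_j\quad(i\ne j),\qquad A_{ii}=(a_i,b_i).$$

To retrieve $W_0$, the user picks $j$ uniformly and sends $(i,j)$ for all $i$. The answer $A_{jj}$ reveals $b_j$, and hence every $a_i$ is recovered. The message $W_1$ is retrieved symmetrically.

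The download is always $N+1$ bits, so the code is extremal. Its message size $N$ is not a multiple of $N-1$, so it is not built from $N$-ary-indexed codes. We shall see that no such linear code exists once there is a third message.

### 3.2 Direct Sums of Shifted Codes

Call $[N]^K$ the *grid*. A *$k$-line* is a set of $N$ grid points that differ only in coordinate $k$. A *server map* is a function $\sigma:[N]^K\to[N]$ that is bijective on every line, for example $\sigma(u)=\sum_ku_k\bmod N$. To retrieve $W_k$, the user picks a uniformly random $k$-line and sends each of its points $u$ to server $\sigma(u)$. Each server receives a uniform query among its $N^{K-1}$ points, so privacy holds.

Fix a *center* $c\in[N]^K$ and a finite abelian group $G$. In the *shifted code*, message $k$ consists of symbols $x_{k,i}\in G$ for $i\ne c_k$. We put $x_{k,c_k}=0$ and

$$A_u=\sum_k x_{k,u_k}\quad (u\neq c).$$

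The answer at $c$ is empty and is read as zero. Differences along a $k$-line reveal $W_k$. The code of [3] has $c=0$ and the server map given above.

A *direct sum* is specified by a server map and a group $G_c$, possibly trivial, for each center $c$. All the shifted codes are run on separate parts of the messages, using the same queries. Then $\mu=\prod_c|G_c|$, and $A_u$ takes $\mu/|G_u|$ values. The expected download is $N^{-(K-1)}(N^K-1)\log\mu=\log M/C$. The direct sum is therefore extremal whenever its answers can be written as strings over $\mathcal Y$ without waste, for example when each $|G_c|$ is a power of $|\mathcal Y|$. The code of [5] is the binary direct sum over all $N^K$ centers.

Lemma 3 below shows that in every extremal code the queries form the grid and are chosen as just described. We may therefore define, for any extremal code,

$$g(c)=\mu\,/\,|\mathcal Y|^{\ell(c)},\qquad c\in[N]^K .$$

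In a direct sum, $g(c)=|G_c|$.

**Theorem 1.** *Let $K\ge3$. Every additive extremal code is equivalent to a direct sum of shifted codes. The bijections can be taken to be group isomorphisms. If the code is linear over a field, the $G_c$ are vector spaces and the bijections are linear.*

A linear extremal code is thus determined, up to equivalence, by its server map and a multiset of centers.

**Theorem 2.** *Let $K\ge3$. Every extremal code has $M\ge|\mathcal Y|^{N-1}$. If equality holds, the code is equivalent to a single shifted code over an abelian group of order $|\mathcal Y|$.*

**Theorem 3.** *Let $K\ge3$. Every extremal code satisfies $\prod_cg(c)=\mu$, and:*

1. *$g(c)\ge1$ for every $c$. That is, no answer is longer than $\log M/(N-1)$ bits.*
2. *If the code is decomposable, every $g(c)$ is an integer. In particular, $M$ is a perfect $(N-1)$-th power.*

**Remark.** The code of Section 3.1 violates the conclusions of Theorems 1 and 3. Theorem 2 also fails for $K=2$, since the sum of two symbols can then be replaced by any Latin square.

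### 3.3 An Example from Tilings

Theorem 1 does not extend to decomposable codes. Let $G=\mathbb F_2^d=B_0+B_1$ be a tiling [8], meaning that each element of $G$ is uniquely a sum $b_0+b_1$ with $b_i\in B_i$. Put $B_i=G$ for $2\le i<N$.

Let $W_0=(b_i)_i\in\prod_iB_i$, and let the other messages be those of the shifted code over $G$ with center $0$. Define

$$A_u=b_{u_0}+\sum_{k\ge1}x_{k,u_k}.$$

Differences along a $k$-line reveal $W_k$, where for $k=0$ we use the tiling property. Two of the answers are just $b_0$ and $b_1$, and these can be sent with $d$ bits in total. Every other answer has $d$ bits. The answer lengths sum to $(N^K-1)d$, so the code is extremal and decomposable.

In an additive code, the sets of values of $W_1$ compatible with the various values of one answer are pairwise equal or disjoint. This property is preserved by equivalence. At $u=(1,1,0,\dots,0)$ these sets are given by the translates of $B_1$, so the property fails unless $B_1$ is a coset of a subgroup. We obtain a new extremal code from $B_0=\{000,111\}$ and $B_1=\{000,100,010,001\}$. Likewise we obtain one from any binary perfect single-error-correcting code $B_0$ and the Hamming ball $B_1$ of radius one.

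## 4 Proofs of the Structure Theorems

### 4.1 Properties of Capacity-Achieving Codes

The first lemma records the equality conditions of the converse in [2], in a form that does not need decomposability; compare [3, 6]. Lemmas 1, 2 and 5 are proved in the appendix.

**Lemma 1.** *In a capacity-achieving code, each $A_q$ is uniform on $\mathcal Y^{\ell(q)}$, and each $k$-set $\Lambda$ has the following properties.*

- **P1.** *The answers to $\Lambda$ determine $W_k$.*
- **P2.** *Given $W_k$, any one answer to $\Lambda$ determines the others.*
- **P3.** *For every $S\subseteq[K]\setminus\{k\}$, the answers to $\Lambda$ are independent given $W_S$.*

We often use P3 as a mixing rule. If each of the $N$ answers can separately take a prescribed value when $W_S=w_S$, then they can take these values simultaneously when $W_S=w_S$.

**Lemma 2.** *Fix the messages outside $T\subseteq[K]$. Then $A_q$ is uniform on a set whose size $\rho_T(q)$ does not depend on the fixed values. If $k\notin T$ and $\Lambda$ is a $k$-set containing $q$, then $\rho_T$ is constant on $\Lambda$, and*

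$$\prod_{q'\in\Lambda}\rho_{T\cup\{k\}}(q')=M\rho_T(q).\tag{1}$$

**Lemma 3.** *A capacity-achieving code has $|\mathcal Q_n|\ge N^{K-1}$ for every $n$. If it has $N^K$ queries in total, they can be identified with the grid so that the $k$-sets are exactly the $k$-lines. Moreover, the user then chooses the $k$-line uniformly.*

*Proof.* Let the *$k$-label* of $q$ be the partition of $\mathcal W^K$ induced by $A_q$ together with all messages other than $W_k$. By P2, the members of a $j$-set have the same $k$-label for all $k\ne j$.

We claim that the members of a $k$-set $\Lambda$ have distinct $k$-labels. For any query $q$, apply (1) to a $j$-set through $q$ with $j\ne k$. This gives $\rho_{\{k\}}(q)^N\le M\rho_{\{k\}}(q)$, so $\rho_{\{k\}}(q)\le\mu$. If two members of $\Lambda$ had the same $k$-label, P3 would force $\rho_{\{k\}}=1$ for both. Then (1) would give $M=\prod_\Lambda\rho_{\{k\}}\le\mu^{N-2}$, which is false.

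Start from any query and replace it by a $0$-set containing it. Replace each resulting query by a $1$-set containing it, and continue through all $K$ messages. This yields $N^K$ queries with distinct label vectors. The last stage places $N^{K-1}$ of them at each server.

If these are all the queries, then label vectors identify queries. Running the construction with message $k$ first shows that the $k$-label takes exactly $N$ values. The label vectors therefore fill the grid, and the $k$-sets are the $k$-lines. Finally, $p(q)$ is the probability of the $k$-line through $q$, for every $k$. It is thus constant on all lines, and hence constant. ∎

From now on the code is extremal, so its queries form the grid. Walking from $u$ to $v$ along lines and using P2 gives the following.

> **(★)** If $u_T=v_T$, and $w,w'$ agree outside $T$, then $A_u(w)=A_u(w')$ if and only if $A_v(w)=A_v(w')$.

In particular, $\rho_T(u)$ depends only on $u_T$. Since $g=\mu/\rho_{[K]}$, downward induction on $T$ using (1) gives

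$$\frac{\mu}{\rho_T(u)}=\prod_{c:\;c_T=u_T}g(c).\tag{2}$$

Taking $T=\emptyset$ proves that $\prod_cg(c)=\mu$.

### 4.2 Answer Lengths of Arbitrary Codes

The third message enters through the following lemma.

**Lemma 4.** *Let $K\ge3$. At the four corners of an axis-parallel rectangle in the grid, any three answers determine the fourth.*

*Proof.* We may assume that the corners are $u_{ab}$ with $a,b\in\{0,1\}$, where $a$ indexes direction $0$ and $b$ indexes direction $1$. Suppose that $w$ and $w'$ give the same answers $y_{00},y_{10},y_{01}$. Let them give $y_{11}$ and $y'_{11}$, respectively, at $u_{11}$. Put $w''=w^{1\to w_1'}$.

Let $\xi_{ab}$ be the assignment on the $2$-line through $u_{ab}$ that has $y_{ab}$ at $u_{ab}$, and the answers of $w''$ at all other points. Define $\xi'_{11}$ in the same way from $y'_{11}$. By P3 each of these five assignments occurs, so by P1 each decodes to a value of $W_2$.

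Every entry of $\xi_{00}$ is possible when $W_0=w_0$. By P3, some message vector with $W_0=w_0$ produces all of $\xi_{00}$. By P2, applied in direction $0$ to each entry, the same vector produces $\xi_{10}$. Hence $\xi_{00}$ and $\xi_{10}$ decode to the same value. The same argument links $\xi_{01}$ with $\xi_{11}$. Using $W_1=w_1'$ and direction $1$, it links $\xi_{00}$ with $\xi_{01}$, and $\xi_{10}$ with $\xi'_{11}$.

Thus $\xi_{11}$ and $\xi'_{11}$ decode to the same value of $W_2$. They agree away from $u_{11}$, so P2 gives $y_{11}=y'_{11}$. ∎

*Proof of Theorem 3(1).* Consider the plane in directions $0$ and $1$ through the point in question. Index it by $(i,j)$, with that point named $(0,0)$. Put $m=\log\mu$ and $f_{ij}=\log g(i,j)$, so that $H(A_{ij})=m-f_{ij}$.

For $i,j\ne0$, Lemma 4 gives

$$H(A_{00},A_{i0},A_{0j})\le H(A_{ij})+H(A_{i0})+H(A_{0j}).$$

Each of $A_{i0}$ and $A_{0j}$ is independent of $A_{00}$, so this rearranges to

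$$I(A_{i0};A_{0j}\mid A_{00})\ge f_{ij}-f_{00}.\tag{3}$$

Given $A_{00}$, the variables $(A_{i0})_{i\ne0}$ are independent by P3, and together they are equivalent to $W_0$ by P1 and P2. The same holds for $(A_{0j})_{j\ne0}$ and $W_1$. Mutual information is superadditive in independent arguments, so

$$\begin{aligned}
\sum_{i,j\ne0}I(A_{i0};A_{0j}\mid A_{00})&\le I(W_0;W_1\mid A_{00})\\
&=H(A_{00}|W_0)+H(A_{00}|W_1)-H(A_{00}|W_0,W_1)-H(A_{00})\\
&=\sum_{i,j\ne0}f_{ij},
\end{aligned}$$

where the last step uses (2). Comparing with the sum of (3) gives $(N-1)^2f_{00}\ge0$. ∎

### 4.3 Codes of Minimum Message Size

The group is extracted by an argument in the style of the generalized associativity theorem for quasigroups [9].

*Proof of Theorem 2.* Some answer is nonempty, so Theorem 3(1) gives $\mu\ge|\mathcal Y|$. Suppose that equality holds. The numbers $g(c)=|\mathcal Y|^{1-\ell(c)}$ are at least $1$ and have product $|\mathcal Y|$. Hence one answer is empty, say $A_0$, and every other answer is a single symbol.

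Call a pair $s=(k,i)$ with $i\ne0$ a *slot* of message $k$. Say that $u$ *contains* $s$ if $u_k=i$. Let $X_s$ be the answer at the point that contains only $s$. By P1, P2 and counting, $(X_{k,i})_{i\ne0}$ is a bijective image of $W_k$. We use these symbols as coordinates.

Since $A_0$ is constant, (★) shows that $A_u$ depends only on the messages $k$ with $u_k\ne0$. It also shows that, when the other messages are fixed, $A_u$ and $X_{k,u_k}$ determine each other. So $A_u$ is a function of the slots contained in $u$, bijective in each argument. A further use of (★) gives this rule:

> A change in some of the slots that preserves the answer at one point containing those slots preserves the answer at every such point, whatever the other slots hold.

Fix a message vector and call each of its symbols $0$. For slots $s,t$ of different messages, put $\pi_{st}(a)=b$ if changing $X_s$ alone to $a$ and changing $X_t$ alone to $b$ give the same answer at a point containing both. The rule makes $\pi_{st}$ a well-defined bijection. For slots of three different messages, a point containing all three shows that $\pi_{tr}\pi_{st}=\pi_{sr}$.

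Fix a slot $r$ of message $0$, with alphabet $G$. Identify the alphabets of the slots $s$ of the other messages with $G$ through $\pi_{rs}$. All maps $\pi$ among those slots become the identity. For another slot $r'$ of message $0$, the map $\pi_{r's}$ then does not depend on $s$, because $K\ge3$. Use it to identify the alphabet of $r'$ with $G$. Now every $\pi_{st}$ is the identity. Relabel each nonempty answer so that it equals $a$ when one of its slots holds $a$ and the others hold $0$.

Let $a+_{st}b$ be the answer at the point containing exactly $s$ and $t$, when they hold $a$ and $b$. At a point containing slots $s,t,r$, the rule shows that the following changes preserve the answer:

$$(a,b,0)\to(a,0,b)\to(0,a,b)\to(b,a,0).$$

Hence $a+_{st}b=a+_{sr}b=a+_{tr}b=b+_{st}a$. Any two pairs of slots are linked by a chain of such triples, so there is a single commutative operation $+$. Its identity is $0$, and its translations are bijective.

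The changes $(a,b,d)\to(a+b,0,d)$ and $(a,b,d)\to(a,b+d,0)$ also preserve the answer, which proves associativity. So $G$ is an abelian group. Merging slots two at a time shows that $A_u$ is the sum of the slots contained in $u$. ∎

### 4.4 Answer Lengths of Decomposable Codes

We prove that $g(c)$ is an integer by exhibiting a set of that size.

A *box* is a product $U=\prod_kU_k$ of nonempty subsets of $[N]$. Its *slices* in direction $j$ are the sets $\{u\in U:u_j=i\}$ with $i\in U_j$.

**Definition.** Let $T\subsetneq[K]$, and suppose that $|U_j|=1$ for all $j\in T$. An array $(y_u)_{u\in U}$ is *$(T,w)$-ambiguous* if the following holds for every $j\notin T$: each slice of the array in direction $j$ consists of the answers of some message vector that differs from $w$ only in $T\cup\{j\}$. Such a vector is a *witness* for the slice. Let $n_T(U;w)\ge1$ be the number of these arrays.

Here $\rho_T$ is constant on $U$, and we write $\rho_T(U)$ for its value. Fix $k\notin T$ with $T\cup\{k\}\ne[K]$. Let $U^i$ be the box obtained by replacing $U_k$ with $\{i\}$, and put $\bar U=\bigcup_{i\in[N]}U^i$. Write $y^i$ for the restriction of $y$ to $U^i$. Define three kinds of sets.

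- $P_i$ is the set of $(T\cup\{k\},w)$-ambiguous arrays on $U^i$.
- $R_i\subseteq P_i$ is the set of answer arrays on $U^i$ obtained from $w$ by changing the messages in $T\cup\{k\}$. By (★), $|R_i|=\rho_{T\cup\{k\}}(U^i)$.
- For $z\in\mathcal W$, $\mathcal B_z$ is the set of arrays on $\bar U$ that satisfy the conditions for $(T,w^{k\to z})$-ambiguity in all directions outside $T\cup\{k\}$.

**Lemma 5.** *Suppose that at least two directions lie outside $T\cup\{k\}$, or that only one direction $j$ does and $|U_j|=1$. Then the sets $\mathcal B_z$ partition $\prod_iP_i$, and*

$$n_T(U;w^{k\to z})=\left|\{y\in\mathcal B_z:\ y^i\in R_i\text{ for all }i\in U_k\}\right|.\tag{4}$$

Sum (4) over $z$, and use $\prod_i|R_i|=M\rho_T(U)$ from (1). This gives

$$\frac1M\sum_z\frac{n_T(U;w^{k\to z})}{\rho_T(U)}=\prod_{i\notin U_k}\frac{n_{T\cup\{k\}}(U^i;w)}{\rho_{T\cup\{k\}}(U^i)}.\tag{5}$$

Decomposability is needed only for the next lemma.

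**Lemma 6.** *If $K\ge3$ and the code is decomposable, then $n_\emptyset(U;w)$ does not depend on $w$.*

*Proof.* It suffices to vary one message $k$. Apply Lemma 5 with $T=\emptyset$. Put $s_i(z)=(\varphi_{u,k}(z))_{u\in U^i}$, and let $Z_i$ be its range.

By decomposability, $\mathcal B_z=\mathcal B+s(z)$ for a fixed set $\mathcal B$. This set contains the array $b^*=\big(\sum_{j\ne k}\varphi_{u,j}(w_j)\big)_{u\in\bar U}$, and $R_i=b^*_i+Z_i$. The map $z\mapsto s(z)$ is injective by P1, and $\prod_i|Z_i|=M$, so it is a bijection onto $\prod_iZ_i$. Lemma 5 therefore says that $(b,s)\mapsto b+s$ is a bijection from $\mathcal B\times\prod_iZ_i$ onto $\prod_iP_i$.

Choose $b\in\mathcal B$ and $s\in\prod_iZ_i$ uniformly and independently. The variables $b_i+s_i$ are then mutually independent. Equivalently, for all characters $\chi_i$,

$$\Big(\mathbb E\prod_i\chi_i(b_i)-\prod_i\mathbb E\chi_i(b_i)\Big)\prod_i\mathbb E\chi_i(s_i)=0.$$

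Replacing $s$ by $-s$ only conjugates the last product. So the variables $b_i-s_i$ are also mutually independent. The map $(b,s)\mapsto b-s$ is injective, since $b-s=b'-s'$ implies $b+s'=b'+s$. Hence $b-s$ is uniform on a product set, and so is each of its subvectors.

By (4),

$$n_\emptyset(U;w^{k\to z})=|\mathcal B|\prod_{i\in U_k}|Z_i|\cdot\Pr\big[b_i-s_i=b_i^*-s_i(z)\text{ for all }i\in U_k\big].$$

The event occurs when $b=b^*$ and $s=s(z)$. Its probability is therefore the common value of a uniform distribution on its support, which does not depend on $z$. ∎

*Proof of Theorem 3(2).* Write $n(U)=n_\emptyset(U;w)$. Let $U(c)=\prod_k([N]\setminus\{c_k\})$, and put $\gamma(c)=n(U(c))$, a positive integer.

By (5), $n(U)$ is a product over $i\notin U_k$ of factors that do not otherwise depend on $U_k$. The factor for $i$ is the value of $n$ when $U_k=[N]\setminus\{i\}$. Applying this in every direction gives

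$$n(U)=\prod_{c:\;c_k\notin U_k\text{ for all }k}\gamma(c).\tag{6}$$

Fix $c$, and let $V$ be $U(c)$ with its $0$-th factor replaced by $\{c_0\}$. Starting from $V$, apply (5) for $k=1,\dots,K-1$ in turn, with $T=\{1,\dots,k-1\}$. Each step averages over $w_k$ and replaces the $k$-th factor of the box by $\{c_k\}$. The hypothesis of Lemma 5 holds throughout, because the $0$-th factor is a singleton. At the end the box is $\{c\}$, and the count is $\rho_{[K]}(c)$. Hence

$$n(V)=\rho_{[K]}(c)/\rho_{[K]\setminus\{0\}}(c).$$

Evaluate the left side by (6) and the right side by (2). We obtain $\prod_{c'}\gamma(c')=\prod_{c'}g(c')$, where $c'$ ranges over the points other than $c$ on the $0$-line through $c$. Multiplying these equations over all $c$ on a line shows that $\gamma$ and $g$ have the same product on the whole line. Dividing gives $g(c)=\gamma(c)$. ∎

### 4.5 Additive Codes

*Proof of Theorem 1.* We identify an element of one message group with the message vector that is zero elsewhere.

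By (★), the kernel of $\varphi_{u,k}$ depends only on $u_k$. By P1 and P3, the answers on a $k$-line map the $k$-th message group isomorphically onto the product of the images of the $\varphi_{u,k}$. This group is therefore a direct sum $\bigoplus_iE_{k,i}$, where $A_u$ is injective on $E_{k,u_k}$ and vanishes on the other summands. By (2),

$$|E_{k,i}|=\prod_{c:\;c_k\ne i}g(c).\tag{7}$$

For $j\ne k$, call $z\in E_{k,i}$ and $z'\in E_{j,l}$ *matched* if $A_u(z)=A_u(z')$ at a point with $u_k=i$ and $u_j=l$. By (★), equality then holds at every such point. Matching is additive, and $0$ is matched only with $0$.

For fixed $(k,i)$, let $D_{j,l}\subseteq E_{k,i}$ be the subgroup of elements that have a match in $E_{j,l}$. Then

$$\bigcap_lD_{j,l}=0.\tag{8}$$

Indeed, suppose that $z$ is matched with $z_l\in E_{j,l}$ for every $l$. Then $z$ and $\sum_lz_l$ give the same answers on a $j$-line. By P1, $\sum_lz_l=0$, so every $z_l=0$ and $z=0$.

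Let $G_c$ be the group of $(\emptyset,0)$-ambiguous arrays on $U(c)$. We showed in Section 4.4 that $|G_c|=g(c)$. For $y\in G_c$ and $i\ne c_k$, let $\iota_{k,i}(y)$ be the unique element of $E_{k,i}$ that produces $y$ on the slice $u_k=i$. The maps $\iota_{k,i}$ are homomorphisms. Slices in different directions meet, so $\iota_{k,i}(y)$ and $\iota_{j,l}(y)$ are matched for $j\neq k$. It follows that each $\iota_{k,i}$ is injective on $G_c$.

We claim that the induced map

$$\bigoplus_{c:\;c_k\ne i}G_c\longrightarrow E_{k,i}\tag{9}$$

is an isomorphism. By (7) it suffices to prove injectivity.

Suppose that $\sum_c\iota_{k,i}(y^c)=0$. Fix $j\ne k$ and $a\in[N]$, and consider the partial sum over the centers with $c_j=a$. It lies in $D_{j,l}$ for all $l\ne a$. Its negative is the sum of the remaining terms, which lies in $D_{j,a}$. By (8), the partial sum is zero. Thus any relation splits according to the value of $c_j$, for each $j\ne k$.

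We may therefore assume that all centers in the relation lie on one $k$-line. Choose $j\ne k$, and choose $l$ different from their common coordinate $c_j$. Passing to matched elements gives $\sum_c\iota_{j,l}(y^c)=0$. This new relation splits according to $c_k$, which isolates every term. So every $y^c=0$, proving the claim.

Through (9), message $k$ now consists of symbols $x^c_{k,i}\in G_c$ with $i\ne c_k$, exactly as in a direct sum. For $c\ne u$ and $y\in G_c$, put $\eta^c_u(y)=A_u(\iota_{k,u_k}(y))$, where $k$ is any index with $u_k\ne c_k$. By matching, the choice of $k$ is irrelevant. Hence

$$A_u=\sum_{c\ne u}\eta^c_u\Big(\sum_kx^c_{k,u_k}\Big).$$

This is the answer of the direct sum, followed by a homomorphism from $\bigoplus_{c\ne u}G_c$ onto $\mathcal Y^{\ell(u)}$. Both groups have order $\mu/g(u)$, so the homomorphism is an isomorphism.

If the code is linear, every group constructed above is a vector space and every map is linear. ∎

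## 5 The Cost of Symmetry

We consider two symmetry requirements. A code has a *constant download* if all $k$-sets have the same total answer length. A code that achieves the capacity under the worst-case measure of [4] has this property. A code has *equal lengths* if $\ell(q)$ is constant, as in [5].

Without an upload constraint, binary capacity-achieving codes meet these requirements with message sizes $N^{K-1}$ [4] and $N^K$ [2], respectively.

**Theorem 4.** *Let $K\ge3$.*

1. *Among all extremal codes with a constant download, the minimum message size is $(N-1)N^{K-1}$ bits.*
2. *Among decomposable extremal codes with equal lengths, the minimum message size is $(N-1)N^K$ bits.*

*Proof.* (1) Take the direct sum with $G_c=\mathbb F_2$ when $\sigma(c)=0$, and $G_c$ trivial otherwise. Server $0$ always returns $N^{K-1}-1$ bits, and every other server returns $N^{K-1}$ bits. The message size is $(N-1)N^{K-1}$.

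Conversely, a constant download means that $g$ has the same product $\theta$ on every line. Then $\mu=\theta^{N^{K-1}}$, so $\theta>1$. It remains to prove that $\theta\ge2$.

The rate is $C$ and the queries are uniform, so $\log M/\log|\mathcal Y|$ is rational. Thus $M$ and $|\mathcal Y|$ are powers of one integer $a\ge2$. By (1), so is every $\rho_T(u)$. Fix a $0$-line. For each point $u$ on it, (2) gives

$$\theta/g(u)=\rho_{[K]}(u)/\rho_{[K]\setminus\{0\}}(u),$$

which is therefore either $1$ or at least $2$. If it were $1$ at two points, Theorem 3(1) would give $\theta\ge\theta^2$, which is false. So at least $N-1$ of these ratios are at least $2$. Their product is $\theta^{N-1}$, and hence $\theta\ge2$.

(2) Here $g$ is a constant with $g^{N^K}=\mu>1$. It is an integer by Theorem 3(2), so $\mu\ge2^{N^K}$. The code of [5] attains this value. ∎

Theorem 4(1) shows that the factor $N-1$ observed in [3] is forced at the optimal upload cost. For decomposable codes, avoiding it multiplies the number of queries by a factor exponential in $K$.

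**Theorem 5.** *Consider a decomposable capacity-achieving code in which $M$ is not a perfect $(N-1)$-th power. Then every server has*

$$|\mathcal Q_n|\ge\left(1+N^{-3}\right)^{\lfloor(K-1)/3\rfloor}N^{K-1}.$$

*Proof.* For a set $T$ of messages, let the *$T$-label* of $q$ be the partition of $\mathcal W^T$ induced by $\sum_{k\in T}\varphi_{q,k}$. By P2, it is constant on every $j$-set with $j\notin T$.

Let $|T|=3$, and consider the queries reachable from a given query through $k$-sets with $k\in T$. Fix the messages outside $T$, and keep one answer function for each $T$-label that occurs. These functions are decomposable, are uniform on their ranges by Lemma 2, and satisfy P1–P3 for three messages. Only these facts were used to obtain the grid in Lemma 3 and to prove Theorem 3(2), with $g=\mu/\rho_{[K]}$. So there are at least $N^3$ such functions, and if there were exactly $N^3$, then $\mu$ would be an integer. Hence at least $N^3+1$ distinct $T$-labels are reachable.

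Now repeat the branching argument of Lemma 3. Use $\lfloor(K-1)/3\rfloor$ disjoint triples first, and then the remaining messages one at a time. Each triple multiplies the number of distinct queries by at least $N^3+1$, and each single message multiplies it by $N$. The last stage is a single message, so it distributes the queries equally among the servers. ∎

**Remark.** For $N\ge3$, Theorem 5 applies to every decomposable capacity-achieving code with messages of $N^{K-1}$ or $N^K$ bits.

## 6 Conclusion

With three or more messages, the $N$-ary-indexed code is the only building block of linear PIR codes that achieve the capacity with the optimal upload cost. At the minimum message size it is the only such code of any kind, up to equivalence and the choice of center, abelian group and server map. This structure determines the minimum message size at the optimal upload cost for a constant download, and, for decomposable codes, for equal answer lengths.

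We have not classified the nonlinear extremal codes with longer messages, which include those of Section 3.3. We also do not know whether Theorem 3(2), and with it Theorem 4(2), holds without decomposability.

## Appendix: Proofs of Technical Lemmas

*Proof of Lemma 1.* Let $D(S)=\sum_qp(q)H(A_q|W_S)$. For $k\notin S$ and a $k$-set $\Lambda$,

$$\begin{aligned}
\sum_{q\in\Lambda}H(A_q|W_S)&\overset{(a)}{\ge}H(A_\Lambda|W_S)=\log M+H(A_\Lambda|W_S,W_k)\\
&\overset{(b)}{\ge}\log M+\frac1N\sum_{q\in\Lambda}H(A_q|W_S,W_k),
\end{aligned}$$

where the equality is by correctness. Averaging over $\Lambda$ and using privacy gives $D(S)\ge\log M+D(S\cup\{k\})/N$. Iterating along any maximal chain from $\emptyset$ to $[K]$ gives $D(\emptyset)\ge\log M/C$. The expected download is at least $D(\emptyset)$.

At capacity all these inequalities are tight. They are tight for every pair $(S,k)$, since each pair occurs in some chain. Equality between the download and $D(\emptyset)$ gives uniformity. Equality in $(a)$ gives P3, and equality in $(b)$ with $S=\emptyset$ gives P2. Property P1 is correctness. ∎

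*Proof of Lemma 2.* Use downward induction on $T$. The case $T=[K]$ is the uniformity in Lemma 1.

Let $k\notin T$, let $\Lambda$ be a $k$-set containing $q$, and fix the messages outside $T\cup\{k\}$. By induction and P3, $A_\Lambda$ is uniform on a set of size $\Pi=\prod_{q'\in\Lambda}\rho_{T\cup\{k\}}(q')$. By P1 and P2, $A_\Lambda$ and $(W_k,A_q)$ determine each other. Since $W_k$ is uniform, $A_q$ is uniform on $\Pi/M$ values given any value of $W_k$. This holds for every $q\in\Lambda$, which proves all the assertions. ∎

*Proof of Lemma 5.* Clearly $\mathcal B_z\subseteq\prod_iP_i$. The sets $\mathcal B_z$ are disjoint, because by P1 any $k$-line of an array in $\mathcal B_z$ decodes to $z$.

Let $y\in\prod_iP_i$, and let $\Sigma$ be a slice of $\bar U$ in a direction $j\notin T\cup\{k\}$. Choose a $k$-line in $\Sigma$. Each entry of $y$ on this line can be obtained by changing $w$ only in $T\cup\{j,k\}$. By P3, one such change $w'$ produces the whole line.

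The points of $\Sigma\cap U^i$ agree in the coordinates $T\cup\{j,k\}$. The vector $w'$ and the witness for $\Sigma\cap U^i$ give the same answer at one of these points, so by (★) they do at all of them. Thus $w'$ produces $y$ on all of $\Sigma$, and every $k$-line in $\Sigma$ decodes to $w'_k$.

Slices in different directions share a $k$-line. Under the hypothesis of the lemma, either there is only one slice to consider, or all slices are linked in this way. They therefore decode to one value $z$, and $y\in\mathcal B_z$. This proves the partition claim.

For (4), restrict arrays from $\bar U$ to $U$. The restriction is injective on $\mathcal B_z$, because by P2 one entry and the value $z$ determine an entire $k$-line. Conversely, take an array on $U$ that satisfies the conditions for $(T,w^{k\to z})$-ambiguity in the directions outside $T\cup\{k\}$. Extend each slice to $\bar U$ using its witness. All these witnesses have $W_k=z$, so by P2 the extensions are consistent, and the result lies in $\mathcal B_z$. The remaining conditions for ambiguity are those in direction $k$. They say exactly that $y^i\in R_i$ for all $i\in U_k$. ∎
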